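# The Cost of Few Prices in Multi Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a loss system with $K$ exponential servers, renewal arrivals, and i.i.d. valuations of finite mean. Its revenue is maximized by a price that depends on the number of busy servers and may take $K$ values. We study the fraction of this revenue that is lost when only $n\ge2$ values are allowed. Suppose that the interarrival time, divided by its mean, has $\alpha$-th moment at most $v$, where $1<\alpha\le2$. We show that the fraction lost is at most
$$\frac{C_\alpha}{n^2}\min\Big\{1,\ \frac{(vK)^{1/\alpha}}{K},\ \frac{v}{n^{\alpha-1}}\Big\}$$
for every load and every valuation distribution. We construct examples that attain this order whenever $v\ge2$ and $n\le2^{-16}K$. In the worst case over the number of servers, the load and the valuations, a fraction $1-\varepsilon$ of the optimal revenue requires $\Theta(\varepsilon^{-1/3})$ prices under Poisson arrivals and $\Theta(\varepsilon^{-1/2})$ prices under general renewal arrivals.

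## 1 Introduction

A server farm can protect scarce capacity by raising its price as its servers fill up. A tariff with a different price for every occupancy level is hard to publish and to explain, so an operator may prefer a short price list. The operator then needs to know how long the list must be.

Krishnan, Singh, Maguluri and Parag [1] studied the two extremes in a loss system with renewal arrivals. They characterized the optimal vector of $K$ prices. They also showed that it earns at most $1+1/(\beta_1K)$ times the revenue of the best uniform price, where $\beta_1$ depends on the interarrival distribution and the service rate. At load $\rho$ one has $1/\beta_1\ge\rho-1$. Their guarantee therefore does not approach optimality when demand grows in proportion to capacity.

We ask how far this guarantee can be improved by allowing $n$ prices, when it must hold at every load. The answer depends on how bursty the arrivals are.

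### 1.1 Our Contribution

Throughout, service times are exponential and valuations are i.i.d. with finite mean. The *loss* is the fraction of the optimal revenue that the best $n$-price vector fails to earn.

1. For all $n\ge2$ and all $K$, we prove the upper bound stated in the abstract (Theorem 10). It needs no regularity of the valuation distribution.
2. We construct systems that attain this bound up to a constant factor, in each of its three regimes, for $v\ge2$ and $n\le2^{-16}K$ (Theorem 13(a)). In particular, without a moment bound on the arrivals, no fixed number of prices makes the worst-case loss vanish as $K\to\infty$.
3. For Poisson arrivals and $2\le n\le\sqrt K/256$, the worst-case loss is $\Theta(n^{-2}K^{-1/2})$ (Theorems 10 and 13(b)).
4. In the worst case over $K$, the loss is $\Theta(n^{-3})$ for Poisson arrivals, $\Theta(n^{-1-\alpha})$ under a fixed bound $v\ge2$ on the $\alpha$-th moment, and $\Theta(n^{-2})$ for general renewal arrivals (Corollary 14).

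### 1.2 Related Work

For Poisson arrivals, optimal prices increase with congestion [2, 3]. The extension to renewal arrivals is in [1], whose model and Bellman equations we use.

The closest guarantees for simple policies assume Poisson arrivals. Levi and Radovanović [4] analyzed static policies obtained from a fluid relaxation, which lose a fraction $O(K^{-1/2})$. Besbes, Elmachtoub and Sun [5] showed that one price earns $15/19$ of the optimum for regular valuations. Elmachtoub and Shi [6] extended this to general service times and several classes. They also treated monotone hazard rate and irregular valuations. Our Proposition 6 adapts the averaging and ironing arguments of [5, 6] to renewal arrivals.

Balseiro, Ma and Zhang [7] fix the valuation distribution and scale Poisson demand with capacity. Under conditions on the local shape of the revenue curve, two prices approach the fluid bound as fast as any occupancy dependent policy, up to logarithmic factors. Kim and Randhawa [8] found a similar effect in queues with waiting. These results compare orders of distance from a fluid bound. We measure the distance from the optimal policy itself, and find its joint dependence on $n$, $K$ and the arrival process.

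Losses of order $n^{-2}$ are classical for priority classes [9] and for finite menus in nonlinear pricing [10]. We borrow the underlying idea, which is the approximation of a concave function by chords [11]. That idea does not suffice here, because the relevant slopes of the revenue curve may range over arbitrarily many scales. Slower rates do occur in other models: Jin and Li [12] obtain order $1/n$ for heterogeneous buyers of a non-reusable stock. Our main additional tool is a drift bound for the marginal value of a server (Lemma 3), in the spirit of Hotelling's rule for exhaustible resources [13].

*Notation:* We fix $\alpha\in(1,2]$ and write $\gamma=1/(\alpha-1)\ge1$. Thus $\alpha$ and $1+\gamma$ are conjugate exponents, and $\alpha\gamma=1+\gamma$. Constants $C$ depend only on $\alpha$, and constants $c>0$ are absolute. Both may change from line to line. We write $x^+=\max\{x,0\}$.

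## 2 System Model

There are $K$ servers and no waiting room. Interarrival times are i.i.d. copies of $U\ge0$, with mean $1/\lambda\in(0,\infty)$. Service times are i.i.d. exponential with rate $\mu$, and the load is $\rho=\lambda/\mu$. Valuations are i.i.d. copies of $V\ge0$, with $0<\mathbb EV<\infty$ and $\overline G(p)=\mathbb P(V\ge p)$. The three sequences are independent. We assume that
$$\mathbb E(\lambda U)^\alpha\le v,\qquad\text{and write }\bar v=\min\{v,K^{\alpha-1}\}.$$
Necessarily $v\ge1$. The value $v=\infty$ is allowed and imposes no restriction.

A job that finds $i<K$ busy servers is quoted a price $p_i\in[0,\infty]$, and joins if its valuation is at least $p_i$. A *rule* may also draw the price at random from a distribution that depends on $i$. We denote the acceptance probability in state $i$ by $q_i$ and the mean payment by $r_i$, with $q_K=r_K=0$ and $\infty\cdot0=0$.

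Let $Y=e^{-\mu U}$, $\phi=\mathbb EY$ and $a=1-\phi$. The number $D_k$ of departures among $k$ jobs in one interarrival time is distributed as $\mathrm{Bin}(k,1-Y)$ given $Y$.

Let $Z$ and $Z'$ be the numbers of busy servers seen by two successive arrivals. Let $W$ be the number just after the first of them has decided. Then $Z'=Z-D+A$, where $D$ counts departures among the $Z$ old jobs, and $A$ indicates that the new job joins and is still present at the next arrival. Hence
$$\mathbb E[Z'-Z\mid Z=i]=\phi q_i-ai.\tag{1}$$

From every state, $Z'=0$ with probability at least $\mathbb E(1-Y)^K>0$. Each rule therefore has a unique stationary distribution $\pi$. Unconditional expectations refer to $Z\sim\pi$, so $a\mathbb EZ=\phi\mathbb Eq_Z\le1$. The revenue rate is $\lambda\sum_i\pi_ir_i$ [1, Theorem 3].

Let $R^*$ be the optimal revenue rate. Let $R_n$ be the supremum of the revenue rate over deterministic vectors $(p_0,\dots,p_{K-1})$ with at most $n$ distinct entries. The price $\infty$ counts as an entry.

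**Problem 1.** Given $n,K,\alpha$ and $v$, find the order of the largest possible loss
$$L_n=1-R_n/R^*.$$

## 3 Properties of the Optimal Prices

### 3.1 The MDP formulation

Let the menu $S$ be either $[0,\infty]$ or a nonempty finite set of prices. Define
$$m(b)=\sup_{p\in S}(p-b)\overline G(p),\qquad \mathsf Th(k)=\mathbb E\,h(\mathrm{Bin}(k,Y)).$$
The function $m$ is nonincreasing and 1-Lipschitz, and it is nonnegative if $\infty\in S$. For $S=[0,\infty]$ and $b\ge0$ the supremum is attained, since $\overline G$ is upper semicontinuous and $\mathbb EV<\infty$.

State $0$ is reached in one step with probability bounded away from zero. The dynamic programming operator is therefore a contraction in the span seminorm [14, Sections 6.6 and 8.5]. Value iteration converges, modulo constants, to a solution of
$$h(i)+\theta=\mathsf Th(i)+m_i,\qquad 0\le i\le K.\tag{2}$$
Here $m_K=0$. For $i<K$ we have $m_i=m(b_i)$, where $b_i=\mathsf Th(i)-\mathsf Th(i+1)$ is the *opportunity cost* of an admission. The differences $\Delta_i=h(i)-h(i+1)$ satisfy
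$$\Delta_i=b_i+m_i-m_{i+1},\qquad b_i=\mathbb E[Y\Delta_{i-D_i}].\tag{3}$$

Consider any rule with prices in $S$, with associated quantities $q',r',\pi'$. Averaging (2) under $\pi'$ gives
$$\theta-\sum_i\pi_i'r_i'=\sum_{i<K}\pi_i'\big[m(b_i)-(r_i'-b_iq_i')\big].\tag{4}$$
Thus $\theta$ is the optimal revenue per arrival for the menu $S$, and a deterministic vector attains it. In particular, **a randomized rule that uses at most $n$ prices earns at most $R_n$.** From now on $S=[0,\infty]$, unless stated otherwise.

The next lemma is a form of the monotonicity result [1, Theorem 23].

**Lemma 2.** We have $0\le b_0\le\Delta_0\le b_1\le\Delta_1\le\dots\le b_{K-1}\le\Delta_{K-1}$.

*Proof.* Start value iteration at $h=0$. If the current differences are nonnegative and nondecreasing, then so are the $b_i$, by the second formula in (3). The new differences are $b_i+m_i-m_{i+1}$. They are at least $b_i$, since $m$ is nonnegative and nonincreasing. For $i\le K-2$ they are at most $b_{i+1}$, since $m$ is 1-Lipschitz. Induction and passage to the limit give the result. ∎

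Choose a maximizer $p_i^*$ for $m(b_i)$, using the same price for equal costs. Unless another rule is specified, $q,r,\pi$ refer to this vector. Optimality means that
$$r_j-b_iq_j\le r_i-b_iq_i=m_i,\qquad i,j<K.\tag{5}$$
It follows that $q_i$ is nonincreasing. Equation (2) at $i=0$ gives $m_0=\theta>0$. Hence $q_0>0$, and
$$0\le q_i(b_i-b_0)\le r_i-b_0q_i\le\theta.\tag{6}$$

### 3.2 Drift of the marginal value

Let $M(0)=b_0$, and let $M(i)=\Delta_{i-1}$ for $1\le i\le K$. By Lemma 2, $M$ is nondecreasing.

**Lemma 3.** Under the optimal prices, $\mathbb E[M(Z')\mid Z=i]\le M(i)+\theta/K$ for every $i$.

*Proof.* Put $B(0)=b_0$, and $B(k)=b_{k-1}$ for $k\ge1$. For $0<i<K$, equations (5) and (3) give
$$\mathbb E[B(W)\mid Z=i]=b_{i-1}+q_i(b_i-b_{i-1})\le b_{i-1}+m_{i-1}-m_i=M(i).$$
The bound $\mathbb E[B(W)\mid Z=i]\le M(i)$ is immediate for $i=0$ and $i=K$. It remains to prove that $\mathsf TM(k)\le B(k)+\theta/K$, which is clear for $k=0$.

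For $k\ge1$, condition on whether one fixed job stays. By (3),
$$\mathsf TM(k)=b_{k-1}+e_k,\qquad e_k=\mathbb E\big[(1-Y)M(\mathrm{Bin}(k-1,Y))\big].$$
The sequence $e_k$ is nondecreasing. With $X=\mathrm{Bin}(K,Y)$, Lemma 2 and (2) give
$$Ke_K=\mathbb E[(K-X)M(X)]\le\mathbb E[h(X)-h(K)]=\theta.\qquad∎$$

### 3.3 Concentration of the occupancy

**Lemma 4.** For $1\le k\le K$, we have $\mathbb ED_k^\alpha\le ak\min\{1+v(ak)^{\alpha-1},\,K^{\alpha-1}\}$.

*Proof.* The second bound follows from $D_k\le K$. For the first, let $t=k(1-Y)$. Size biasing and Jensen's inequality give
$$\mathbb E[D_k^\alpha\mid Y]=t\,\mathbb E[(1+D_{k-1})^{\alpha-1}\mid Y]\le t(1+t)^{\alpha-1}\le t+t^\alpha.$$
It remains to show that $\mathbb E(1-Y)^\alpha\le va^\alpha$.

The variables $X=\lambda U$ and $X_1=(1-Y)/a$ both have mean one. Moreover, $X_1$ is an increasing concave function of $X$ that vanishes at zero and has a positive fixed point $x_0$. Thus $X_1$ lies between $X$ and $x_0$. The convex function $x^\alpha-\alpha x_0^{\alpha-1}x$ is minimal at $x_0$, so it is no larger at $X_1$ than at $X$. Taking expectations gives $\mathbb EX_1^\alpha\le\mathbb EX^\alpha\le v$. ∎

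Consider any rule with nonincreasing $q_i$ and $q_0>0$. Let $k$ be the largest state with $\phi q_k>ak$. We call $z=\min\{k+1,\phi q_k/a\}\in(0,K]$ the *centre* of the rule. With $\kappa=az\le1$, we have
$$\phi q_i\ge\kappa\quad(i<z),\qquad \phi q_i\le\kappa\quad(i\ge z).\tag{7}$$

**Lemma 5.** Every such rule satisfies $\mathbb E|Z-z|^\alpha\le8vK$.

*Proof.* The map $x\mapsto\operatorname{sgn}(x)|x|^{\alpha-1}$ is $(\alpha-1)$-Hölder with constant 2. Therefore
$$|x+t|^\alpha\le|x|^\alpha+\alpha\operatorname{sgn}(x)|x|^{\alpha-1}t+2|t|^\alpha.$$
Take $x=Z-z$ and $t=Z'-Z$. Stationarity, (1) and (7) give $a\,\mathbb E|Z-z|^\alpha\le2\,\mathbb E|Z'-Z|^\alpha$.

Since $a\mathbb EZ\le1$, we have $\mathbb E(aZ)^\alpha\le\mathbb E[aZ+(aZ)^2]\le2aK$. By Lemma 4,
$$\mathbb E|Z'-Z|^\alpha\le\mathbb EA+\mathbb ED^\alpha\le2a\mathbb EZ+v\,\mathbb E(aZ)^\alpha\le4vaK.\qquad∎$$

## 4 Upper Bounds on the Loss

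### 4.1 Two prices

**Proposition 6.** We have $L_2\le2(8vK)^{1/\alpha}/K$.

*Proof.* Let $\bar q=\sum_i\pi_iq_i$. Among the mixtures of $p_0^*,\dots,p_{K-1}^*,\infty$ with acceptance probability $\bar q$, maximize the mean payment. This linear program has two equality constraints, so some optimal mixture uses at most two prices. Its mean payment is at least $\theta$, because $\pi$ is feasible.

Use this mixture in every state below $K$. Since $0<\phi\bar q\le aK$, the centre of the new rule is $z=\phi\bar q/a$. Under its stationary distribution $\pi'$,
$$z\pi_K'=z-\mathbb EZ\le\mathbb E|Z-z|,\qquad (K-z)\pi_K'\le\mathbb E|Z-z|.$$
The loss is at most $\pi_K'$. Adding the two inequalities and applying Lemma 5 gives the result. ∎

### 4.2 Variation of the opportunity costs

We return to the optimal prices, with centre $z$ and $\kappa=az$. Define
$$x_i=\frac{\phi q_i}{\kappa},\qquad y_i=|x_i-1|,\qquad \hat b_i=\frac{\kappa(b_i-b_0)}{\phi\theta}.$$
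By (6),
$$x_i\hat b_i\le1.\tag{8}$$

The states $l<z$ form the *lower side*, and the states $z\le l<K$ form the *upper side*. On each side, *outward* means away from $z$. Let $\mathcal O_l=\{0,\dots,l\}$ on the lower side and $\mathcal O_l=\{l+1,\dots,K\}$ on the upper side. Put
$$P_l=\pi(\mathcal O_l),\qquad \Psi_l=\mathbb E[y_Z;\,Z\in\mathcal O_l].$$
In the outward direction, $y_l$ is nondecreasing, while $P_l$ and $\Psi_l$ are nonincreasing. Also, $y_lP_l\le\Psi_l$.

The next lemma is the main estimate. It limits how much the opportunity cost can vary over states that carry substantial stationary weight.

**Lemma 7.** Suppose $\phi\ge1/3$. If $i$ and $j$ lie on the same side, with $j$ further out, then
$$\Psi_i\,\Psi_j^{\gamma}\,|\hat b_j-\hat b_i|\le\Lambda P_i,\qquad\text{where }\Lambda=C\bar v^{\gamma}/K.$$

*Proof.* See Appendix A.1. ∎

### 4.3 Pooling states

A *block* is a set $I$ of consecutive states on one side. Let $i$ be its inner end, $j$ its outer end, and $I^\circ=I\setminus\{i,j\}$.

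To *pool* $I$, replace the price in each state $l\in I^\circ$ by a mixture of $p_i^*$ and $p_j^*$ with the same acceptance probability $q_l$. Let $\tilde r_l$ be the resulting mean payment. Pooling leaves $\pi$ unchanged, so the losses of disjoint blocks add. The loss and the *weight* of $I$ are
$$\ell(I)=\frac1\theta\sum_{l\in I^\circ}\pi_l(r_l-\tilde r_l),\qquad w(I)=\pi(I^\circ)\,|x_j-x_i|\,|\hat b_j-\hat b_i|.$$

**Lemma 8.** The following statements hold for every block $I$.

(a) $\ell(I)\le\min\{w(I),\ \Psi_i|\hat b_j-\hat b_i|,\ P_i\}$.

(b) For every $\epsilon>0$, the block can be cut into at most $1+3(w(I)/\epsilon)^{1/3}$ blocks of weight at most $\epsilon$.

*Proof.* (a) Write the two ends as $e\le e'$. If $q_e=q_{e'}$, then (5) shows that $r_l$ is constant on $I$, and nothing is lost. Otherwise, (5) places the slope $s=(r_e-r_{e'})/(q_e-q_{e'})$ in $[b_e,b_{e'}]$. It also gives
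$$r_l-\tilde r_l\le\min\{(s-b_e)(q_e-q_l),\ (b_{e'}-s)(q_l-q_{e'})\}.$$
Hence $(r_l-\tilde r_l)/\theta\le|x_l-x_i|\,|\hat b_j-\hat b_i|$. The first two bounds follow, since $|x_l-x_i|\le\min\{|x_j-x_i|,y_l\}$ and $I^\circ\subseteq\mathcal O_i$. For the third, (6) gives $r_l-b_0q_l\le\theta$ and $\tilde r_l-b_0q_l\ge0$.

(b) Assume $w(I)>0$, and let $t=\lceil(w(I)/\epsilon)^{1/3}\rceil$. The quantities $\pi(I^\circ\cap[0,l])$, $x_l$ and $\hat b_l$ are monotone in $l\in I$. Divide the range of each into $t$ equal parts, and cut $I$ whenever one of them enters a new part. This makes at most $3(t-1)$ cuts, and each piece has weight at most $w(I)/t^3$. ∎

**Lemma 9.** Suppose $\phi\ge1/3$. Let $J$ be a block on which $P_l\le P$, where $P>0$, and put $\omega=(\Lambda P)^{1/(1+\gamma)}$. For every $s\ge2$, the block $J$ can be cut into at most $C_1s$ blocks, each of loss at most $2\omega/s^3$. Here $C_1$ depends only on $\alpha$.

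*Proof.* See Appendix A.2. ∎

### 4.4 The guarantee for $n$ prices

Define
$$\Gamma=\min\Big\{1,\ \frac{(vK)^{1/\alpha}}{K},\ \frac v{n^{\alpha-1}}\Big\}.$$

**Theorem 10.** For every system of Section 2 and every $n\ge2$, we have $L_n\le C\,\Gamma/n^2$.

*Proof.* We may assume $n<K$, since otherwise $L_n=0$. Then $\Gamma/n^2\ge K^{-3}$.

First suppose $\phi<1/3$. Under any rule, stationarity and $W\le Z+1$ give, for $1\le j\le K$,
$$\mathbb E\binom Zj=\mathbb E[Y^j]\ \mathbb E\binom Wj\le\phi\,\mathbb E\Big[\binom Zj+\binom Z{j-1}\Big].$$
Hence $\pi_K\le(\phi/a)^K\le2^{-K}$. The uniform price that maximizes $p\overline G(p)$ therefore loses at most $2^{-K}\le CK^{-3}$.

Next suppose $n\le n_0=\max\{10,16C_1\}$. Then $vn^{1-\alpha}\ge1/n_0$, and the result follows from Proposition 6 and $L_n\le1$.

Finally, let $\phi\ge1/3$ and $n>n_0$, and set $s=n/(8C_1)$. Apply Lemma 9 to one block on each side, and pool the pieces. This uses at most $n/2$ prices and loses at most $C\omega/n^2$. We make two choices of blocks.

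- Take the two entire sides, with $P=1$. Then
$$\omega\le C(\bar vK)^{1/\alpha}/K=C\min\{1,(vK)^{1/\alpha}/K\}.$$
- Keep the optimal prices in the states with $|l-z|\le n/5$, of which there are at most $n/2$, and take the rest of each side. By Lemma 5 we may use $P=8vK(5/n)^\alpha$. Then $\omega\le Cvn^{1-\alpha}$.

Both rules use at most $n$ prices. By (4), a deterministic vector with at most $n$ prices does at least as well as the better of them. ∎

## 5 Lower Bounds on the Loss

### 5.1 A family of hard systems

The following systems are slightly overloaded. The opportunity cost rises steadily across a window of order $N$ states near full occupancy. Occasional pauses in the arrivals push the system through this window, where a short price list cannot track the cost.

**Example 11.** Let $N=8H$, where $H$ is an integer and $8\sqrt K\le N\le K/16$. Put $\sigma=N/K$, and let $0\le\eta\le1/(256K)$. The service rate is $\mu=1$.

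With probability $\eta$, the interarrival time is a *pause* of length $4\sigma$. Otherwise it equals $U_0$, which has mean $t_0=(1-6\sigma)/K$ and is either constant or exponential.

The valuation is $V=r(Q)/Q$, where $Q$ is uniform on $(0,1)$ and
$$r(q)=q-\frac{\big((q-1+\sigma)^+\big)^2}{2\sigma}.$$
The ratio $r(q)/q$ equals $1$ up to $q=1-\sigma$, and then decreases strictly to $1-\sigma/2$. The revenue curve $r$ is concave, and the load lies between $K$ and $2K$.

**Proposition 12.** In Example 11, suppose $1\le n\le N/64$.

(a) We have $L_n\ge c\,\eta N/n^2$.

(b) If $\eta=0$, $U_0$ is exponential and $N\le16\sqrt K$, then $L_n\ge c/(n^2\sqrt K)$.

*Proof.* See Appendix B. ∎

### 5.2 Sharpness of the guarantee

**Theorem 13.**

(a) Let $2\le v\le\infty$ and $1\le n\le2^{-16}K$. Some $K$ server system with $\mathbb E(\lambda U)^\alpha\le v$ has $L_n\ge c\,\Gamma/n^2$.

(b) Let $1\le n\le\sqrt K/256$. Some $K$ server system with Poisson arrivals has $L_n\ge c/(n^2\sqrt K)$.

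*Proof.* In both parts $K\ge2^{16}$.

(a) Put $N_1=\min\{K,(vK)^{1/\alpha}\}$ and $N_2=\max\{n,N_1\}$, so that $\sqrt K\le N_2\le K$. Let $N$ be the largest multiple of 8 not exceeding $\min\{72N_2,K/16\}$. Then
$$N\ge\min\{64N_2,\,K/32\}\ge\max\{8\sqrt K,\ 64n,\ N_2/32\}.$$
Use Example 11 with constant $U_0$ and $\eta=\min\{1/K,\,vN^{-\alpha}\}/256$. Since $\mathbb EU\ge t_0$ and $4\sigma/t_0\le7N$,
$$\mathbb E(\lambda U)^\alpha\le1+49\eta N^\alpha<v.$$
Proposition 12(a) gives
$$L_n\ge\frac c{n^2}\min\{N_2/K,\ vN_2^{1-\alpha}\}.$$
The first term is at least $N_1/K\ge\Gamma$. If $N_2=n$, the second term is at least $\Gamma$ by definition. If $N_2=N_1$, it is at least $N_1/K$, because $N_1^\alpha\le vK$.

(b) Apply Proposition 12(b) with $N=8\lceil\sqrt K\rceil$. ∎

**Corollary 14.** Let $n\ge2$ and $0<\varepsilon<1$. Take the worst case over $K$, the load, the valuation distribution, and the arrival processes in each class below. The following orders hold, with constants depending only on $\alpha$.

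| Arrivals | Loss with $n$ prices | Prices needed for loss at most $\varepsilon$ |
|---|---|---|
| Poisson | $n^{-3}$ | $\varepsilon^{-1/3}$ |
| Renewal, $\mathbb E(\lambda U)^\alpha\le v$, with $v\ge2$ | $\min\{n^{-2},\,vn^{-1-\alpha}\}$ | $\min\{\varepsilon^{-1/2},\,(v/\varepsilon)^{1/(1+\alpha)}\}$ |
| Renewal, finite mean | $n^{-2}$ | $\varepsilon^{-1/2}$ |

*Proof.* The upper bounds follow from Theorem 10, with $\alpha=v=2$ for Poisson arrivals. For the Poisson lower bound, take $K=2^{16}n^2$ in Theorem 13(b).

For the other two rows, take $K=2^{16}n$ in Theorem 13(a), and note that
$$(vK)^{1/\alpha}/K\ge\min\{1,vK^{1-\alpha}\}\ge2^{-16}\min\{1,vn^{1-\alpha}\}.$$
The last column follows by inverting the middle one. ∎

*Remark 1.* The atoms in Example 11 can be removed, so the lower bounds also hold under the continuity assumptions of [1]. Replace $V$ by $r(Q)/Q+\epsilon(1-Q)$. The best mean payment at acceptance probability $q$ then lies in $[r(q),r(q)+\epsilon]$. In the original system, the pair $(q,r(q))$ comes from one price if $q\ge1-\sigma$, and from a mixture of $1$ and $\infty$ otherwise. Appendix B adds these two prices to every menu, so its bound persists for small $\epsilon$. The law of $U$ can also be smoothed, because stationary distributions depend continuously on the transition probabilities, uniformly over rules.

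## 6 Conclusion

We determined the order of the worst-case loss from using $n\ge2$ prices in a loss system with exponential servers, for $v\ge2$ and $n$ up to a constant fraction of $K$. The number of prices needed for a given accuracy is bounded independently of the size of the system. Its exponent ranges from $1/3$ to $1/2$ according to the moments of the interarrival time.

We did not optimize the constants, so the results describe orders of growth and do not give practical numerical guarantees. For Poisson arrivals, we have not determined the order at a given $K$ when $n$ is much larger than $\sqrt K$. General service times also remain open, since Lemma 3 relies on memoryless service.

## Appendix A: Proofs for the upper bound

### A.1 Proof of Lemma 7

Assume $\Psi_j>0$ and $b_i\ne b_j$, since otherwise there is nothing to prove. Write $\{i,j\}=\{e,e'\}$ with $e<e'$, and define
$$\delta=M(e'+1)-M(e),\qquad F(t)=\min\Big\{1,\frac{(t-M(e))^+}\delta\Big\},\qquad f(l)=F(M(l)).$$
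Lemma 2 gives $\delta\ge|b_j-b_i|$. The function $f$ is nondecreasing, equals $0$ for $l\le e$, and equals $1$ for $l>e'$.

Put $d=|f(Z')-f(Z)|\le1$ and $\mathcal E=\mathbb Ed^2$. We bound $\mathcal E$ from above using Lemma 3, and from below using the drift of $Z$.

**Step 1: The upper bound on $\mathcal E$.** Let $\chi$ be a primitive of $1-F$. Since $F$ is nondecreasing and $(1/\delta)$-Lipschitz,
$$\chi(t')-\chi(t)\le(1-F(t))(t'-t)-\frac\delta2\,(F(t')-F(t))^2.$$
Take $t=M(Z)$ and $t'=M(Z')$. Stationarity and Lemma 3 give
$$\mathcal E\le\frac{2\theta}{K\delta}\,\mathbb E[1-f(Z)].\tag{9}$$

**Step 2: A sufficient inequality.** Let $g=1-f$ on the lower side, and $g=f^{1+\gamma}$ on the upper side. In both cases $g$ is nondecreasing outward, and $\mathbf 1_{\mathcal O_j}\le g\le\mathbf 1_{\mathcal O_i}$. Write $G_0=\mathbb Eg(Z)$ and $G_1=\mathbb E[g(Z)y_Z]$. We will show that
$$\kappa\,G_1^{1+\gamma}\le C\bar v^\gamma\frac{\theta}{K\delta}\,G_0.\tag{10}$$

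This implies the lemma. Indeed, $G_1\ge\Psi_j$. Chebyshev's association inequality, applied conditionally on $Z\in\mathcal O_i$, gives $G_1/G_0\ge\Psi_i/P_i$. Finally, $|\hat b_j-\hat b_i|\le3\kappa\delta/\theta$, because $\phi\ge1/3$.

We use the following fact on both sides. If $X$ and $X'$ have the same finitely supported distribution and $u$ is nondecreasing, then
$$\mathbb E[u(X')(X-X')]\le0.\tag{11}$$
This holds because $u(X')(X-X')\le\Phi(X)-\Phi(X')$, where $\Phi$ is a primitive of a nondecreasing extension of $u$.

**Step 3: The lower side.** Here $j<i<z$. Let $X=\min\{Z,i+1\}$ and $X'=\min\{Z',i+1\}$. Then $g(X)=g(Z)$ and $g(X')=g(Z')$. Moreover, $X'-X=Z'-Z$ whenever $g(Z)>0$.

Use (1) and (7), then (11) with $u=-g$, and then Hölder's inequality with $d^{1+\gamma}\le d^2$. This gives
$$\kappa G_1\le\mathbb E[g(Z)(X'-X)]\le\mathbb E\big[d\,|X'-X|\big]\le\mathcal E^{1/(1+\gamma)}\big(\mathbb E|X'-X|^\alpha\big)^{1/\alpha}.$$

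Upward jumps have size one, and $\mathbb E(X'-X)^+=\mathbb E(X-X')^+$. Also, $(X-X')^+$ is stochastically at most $D_{i+1}$. Since $1\le i<z$, we have $a(i+1)\le2\kappa\le2$. Lemma 4 therefore gives
$$\mathbb E|X'-X|^\alpha\le2\,\mathbb ED_{i+1}^\alpha\le12\bar v\kappa.$$
Thus $\kappa G_1^{1+\gamma}\le C\bar v^\gamma\mathcal E$. Since $1-f=g$, inequality (9) yields (10).

**Step 4: The upper side.** Here $z\le i<j$. Let
$$\xi=\frac{z}{\max\{z,Z\}}\,D-A\ \le\ Z-Z'.$$
For $Z\ge z$, equation (7) and Lemma 4 give
$$\mathbb E[\xi\mid Z]=\kappa y_Z,\qquad \mathbb E\big[|\xi|^\alpha\mid Z\big]\le\kappa\min\{1+v,K^{\alpha-1}\}+\phi q_Z\le3\bar v\kappa.$$
Since $g\ge0$, inequality (11) gives $\mathbb E[g(Z')\xi]\le0$. Hence
$$\kappa G_1\le\mathbb E[(g(Z)-g(Z'))\xi].$$

If $Z'\le Z$, then $|g(Z)-g(Z')|\le(1+\gamma)f(Z)^\gamma d$. If $Z'=Z+1$, then $\xi=-1$ and $g(Z')-g(Z)\le C(f(Z)^\gamma d+d^2)$. Since $f^{\alpha\gamma}=g$, Hölder's inequality gives
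$$\kappa G_1\le C\,\mathbb E[d\,f(Z)^\gamma|\xi|]+C\mathcal E\le C\,\mathcal E^{1/(1+\gamma)}(\bar v\kappa G_0)^{1/\alpha}+C\mathcal E.$$

If the first term on the right is the larger one, then $\kappa G_1^{1+\gamma}\le C\bar v^\gamma\mathcal E\,G_0^\gamma$. If the second is larger, the same bound holds, because $y\le1$ on this side and so $G_1\le G_0$. Now $G_0^\gamma\le G_0$, and (9) gives $\mathcal E\le2\theta/(K\delta)$. This proves (10). ∎

### A.2 Proof of Lemma 9

Put $\psi_l=\Psi_l/\omega$ and $\tau_l=P_l/P\le1$. Consider a block $I\subseteq J$ with inner end $i$, outer end $j$, and $\psi_j>0$. Lemmas 7 and 8(a) give
$$|\hat b_j-\hat b_i|\le\frac{\tau_i}{\psi_i\psi_j^\gamma},\qquad \ell(I)\le\frac{\omega\tau_i}{\psi_j^\gamma}.\tag{12}$$
If $\hat b_l>2$, then (8) gives $x_l<1/2$. Such a state lies on the upper side and satisfies
$$P_l\le2\Psi_l.\tag{13}$$

**Step 1: Four exceptional blocks.** By monotonicity, each of the following sets is a block or is empty. Each has loss at most $2\omega/s^3$.

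- The states with $\psi_l>s^3$, by (12) and $\gamma\ge1$.
- The states with $s^{-3}<\psi_l\le s^3$ and $\tau_l\le s^{-3-3\gamma}$, by (12).
- The states with $\psi_l\le s^{-3}$ and $\hat b_l\le2$, by the second bound in Lemma 8(a).
- The states with $\psi_l\le s^{-3}$ and $\hat b_l>2$, by the third bound in Lemma 8(a) and (13).

**Step 2: Dyadic cells.** Divide the remaining states into cells on which
$$2^{k-1}<\psi_l\le2^k,\qquad 2^{-t-1}<\tau_l\le2^{-t}.$$
Here $k$ and $t\ge0$ are integers with $|k|,t\le C\log s$. Each cell is a block. For any block $I$ inside a cell,
$$\pi(I^\circ)|x_j-x_i|\le2P_jy_j\le2\Psi_j\le2^{k+1}\omega,\qquad |\hat b_j-\hat b_i|\le C2^{-t-(1+\gamma)k}.\tag{14}$$
In particular, $w(I)\le C\omega2^{-t-\gamma k}$.

Cut each cell according to which of the ranges $[0,2],(2,4],(4,8],\dots$ contains $\hat b_l$. An interval of length $L$ meets at most $C\log(2+L)$ of these ranges. By (14), a cell therefore has at most $C(1+|k|)$ pieces.

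A piece with $\hat b\le2$ has weight at most $2^{k+2}\omega$, by (14). On any other piece, $|x_j-x_i|\,|\hat b_j-\hat b_i|\le x_i\hat b_i\le1$. Its weight is then at most $P_i\le2^{k+1}\omega$, by (13). Hence every piece has weight at most
$$C\omega\min\{2^k,\,2^{-t-\gamma k}\}.$$

**Step 3: Counting.** Apply Lemma 8(b) to every piece, with $\epsilon=\omega/s^3$. By Lemma 8(a), each resulting block has loss at most $\omega/s^3$. The total number of blocks is at most
$$4+C\log^3s+Cs\sum_{k\in\mathbb Z}\sum_{t\ge0}(1+|k|)\min\{2^k,2^{-t-\gamma k}\}^{1/3}.$$
For each $k$, the sum over $t$ is at most $C(1+|k|)^22^{-|k|/3}$. The double series converges, so the total is at most $C_1s$. ∎

## Appendix B: Proof of Proposition 12

**Step 1: Reduction to prices at most one.** Prices above $1$ are never accepted. A price at most $1$ has acceptance probability $q\in[1-\sigma,1]$ and mean payment at most $r(q)$, with equality at the price $r(q)/q$. Call a price vector *open* if all its entries are at most $1$.

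Consider (2) for a menu containing $1$ and $\infty$. Since $0\le m(b)\le(1-b)^+$, equation (3) gives $\Delta_i\le\max\{b_i,1\}$ and $b_i\le\phi\max_l\Delta_l$. Hence $\max_l\Delta_l\le1$ and $b_i<1$. The price $1$ is then strictly better than rejection, so the maximizing vector is open.

We may add $1$ and $\infty$ to any menu of $n$ prices. It therefore suffices to bound the loss of an open vector with at most $n+1$ distinct entries. Fix one, with acceptance probabilities $q_l'$ and stationary distribution $\pi'$.

Below, $\theta,b,\Delta,M$ refer to the unrestricted optimum, which is also open. For $b\in[0,1]$, the function $r(q)-bq$ is maximal at $q=1-\sigma b$, and it is quadratic on $[1-\sigma,1]$. Since $\theta\le1$, equation (4) shows that the relative loss is at least
$$\frac\sigma2\sum_{l<K}\pi_l'(b_l-b_l')^2,\qquad b_l'=\frac{1-q_l'}\sigma.\tag{15}$$
The numbers $b_l'$ take at most $n+1$ values.

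We also have $a\le\mathbb EU\le(1-2\sigma)/K$. By (1), every open vector satisfies
$$\mathbb E[Z'-Z\mid Z=l]\ge1-\sigma-aK\ge\sigma,\qquad l<K.\tag{16}$$

**Step 2: A renewal inequality.** Let $Y_0=e^{-U_0}$, and let $D^\circ$ be distributed as $\mathrm{Bin}(K-N,1-Y_0)$ given $Y_0$. Define
$$\nu_j=(1-\eta)\,\mathbb E[Y_0;\,D^\circ>j],\qquad j\ge0.$$
We have $e^{-u}(1-e^{-u})\ge u-\tfrac32u^2$ and $\mathbb EU_0^2\le2t_0^2$. Therefore
$$\sum_j\nu_j=(1-\eta)(K-N)\,\mathbb E[Y_0(1-Y_0)]\ge1-7\sigma-\frac4K\ge1-8\sigma.$$
Also, $\nu_0\le Kt_0<1$ and $\sum_jj\nu_j\le\mathbb E\binom{D^\circ}2\le1$. Since $\sum_j\nu_j\le aK$, we obtain $a\ge1/(2K)$.

Suppose that nonnegative numbers $u_0,\dots,u_{2H}$ and some $\epsilon\ge0$ satisfy
$$u_t\ge\epsilon+\sum_{j=0}^t\nu_ju_{t-j}.\tag{17}$$
We claim that
$$u_t\ge\frac{\epsilon}{9\sigma},\qquad H\le t\le2H.\tag{18}$$
To see this, put $\underline u_t=\frac\epsilon{9\sigma}\min\{1,\sigma t^+\}$ for all integers $t$. Then
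$$\sum_{j\ge0}\nu_j\underline u_{t-j}\ge(1-8\sigma)\underline u_t-\frac\epsilon9\ge\underline u_t-\epsilon.$$
Since $\nu_0<1$, induction gives $u_t\ge\underline u_t$. The claim follows from $\sigma H\ge1$.

**Step 3: The opportunity costs are spread out.** Run the optimal vector from a state $l$ with $K-4H\le l<K$. By (16), the expected number of steps needed to reach $K$ is at most $4H/\sigma=K/2$. Lemma 3 and optional stopping give $M(K)\le M(l)+1/2$. On the other hand,
$$M(K)=b_{K-1}+m(b_{K-1})\ge1-\sigma.$$
Hence $\Delta_l\ge M(l)\ge1/4$.

Let $d_l=\Delta_l-b_l\ge0$. Lemma 2 gives $d_l\le\Delta_l-\Delta_{l-1}$ and $d_l\le b_{l+1}-b_l$ for $1\le l\le K-2$. By (3),
$$d_l=a\Delta_l+\mathbb E[Y(\Delta_l-\Delta_{l-D_l})]\ge a\Delta_l+\sum_{j=0}^{l-1}\mathbb E[Y;D_l>j]\,d_{l-j}.$$
For $l\ge K-N$ we have $\mathbb E[Y;D_l>j]\ge\nu_j$. Thus $u_t=d_{K-4H+t}$ satisfies (17) with $\epsilon=1/(8K)$. On the window $\mathcal W=\{K-3H,\dots,K-2H\}$, inequality (18) gives
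$$b_{l+1}-b_l\ge\frac1{72N}.\tag{19}$$

**Step 4: The window is visited often.** We now work under $\pi'$. Stationarity of $(K-Z)^2$ and (16) give
$$2\sigma\,\mathbb E(K-Z)\le\mathbb E(Z'-Z)^2\le1+aK+K^2\mathbb EU^2\le4+16\eta N^2.$$
Hence $\mathbb E(K-Z)\le2K/N+8\eta NK\le H/2$, and so $\mathbb P(Z>K-H)\ge1/2$.

Let $J_l=\pi_l'q_l'$. By stationarity,
$$J_l=\mathbb P(W>l)-\mathbb P(Z>l)=\mathbb P(W>l,\ Z'\le l).$$
For $K-3H\le l\le K-H$, we split this last event according to the type of the next interarrival time.

- After a pause, the number of free servers stochastically dominates $\mathrm{Bin}(K,1-e^{-4\sigma})$. This variable has mean at least $3N$, so by Chebyshev's inequality it is at least $N$ with probability at least $1/2$. Since $\mathbb P(W>l)\ge1/2$, pauses contribute at least $\eta/4$.
- We have $\mathbb P(W=l+j+1)\ge J_{l+j}$. From this state, the probability of an ordinary interarrival time with more than $j$ departures is at least $\nu_j$. This contributes at least $\nu_jJ_{l+j}$ for each $0\le j\le K-H-l$.

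Thus $u_t=J_{K-H-t}$ satisfies (17) with $\epsilon=\eta/4$. By (18),
$$\pi_l'\ge J_l\ge\frac{\eta K}{36N},\qquad l\in\mathcal W.\tag{20}$$

In case (b) we use a different bound. The mean drift is zero, and the drift at $K$ is $-aK\ge-1$. Hence (16) gives $\pi_K'\ge\sigma/2$. Arrivals are Poisson, so for $K-N\le l<K$ the birth–death equations give
$$\pi_l'=\frac{(l+1)t_0}{q_l'}\,\pi_{l+1}'\ge(1-7\sigma)\,\pi_{l+1}'.$$
Since $\sigma\le1/16$ and $64\le\sigma N\le256$, it follows that
$$\pi_l'\ge c/N,\qquad l\in\mathcal W.\tag{21}$$

**Step 5: Few prices cannot track the costs.** Let $\zeta=1/(4608(n+1))$, and note that $H\ge8n\ge4(n+1)$. By (19), any real number lies within distance $\zeta$ of at most
$$144N\zeta+1=\frac H{4(n+1)}+1\le\frac H{2(n+1)}$$
of the costs $b_l$ with $l\in\mathcal W$. The numbers $b_l'$ take at most $n+1$ values. Therefore at least $H/2$ states of $\mathcal W$ satisfy $|b_l-b_l'|>\zeta$.

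By (15), the loss is at least
$$\frac{c\,\sigma N}{n^2}\,\min_{l\in\mathcal W}\pi_l'.$$
Substituting (20) gives $c\eta N/n^2$, which proves (a). Substituting (21) gives $c\sigma/n^2\ge c/(n^2\sqrt K)$, which proves (b). ∎
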